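# A Sharp Sample-Size Threshold for Least-Squares Identification of Partially Observed Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed bilinear system with $d_u$ inputs can be identified by regressing its outputs on $d=(d_u+1)^{\tau-1}+d_u-1$ products of the last $\tau$ inputs. The available guarantee for this estimator asks for a trajectory of length of order $\tau^2 3^\tau d\log d$. We determine the length that is needed, keeping the estimator, the input distribution and the stability assumption. With two or more inputs, $(1+o(1))d$ samples suffice, while fewer than $d$ never do. In that case the smallest eigenvalue of the empirical covariance and the trace of its inverse are asymptotically those of an independent Gaussian design. With one input, the required length is of order $d\log d$. We also remove a factor $\sqrt d$ from the truncation error. The main tool is a persistence of excitation theorem for dependent, heavy-tailed covariates, in which the hypercontractivity constant adds to the dimension instead of multiplying it.

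## 1 Introduction

Finite-sample guarantees for system identification have two parts: an error rate, and a sample size from which that rate is valid. For bilinear systems with a hidden state, the second part is the harder one. The covariates are tensor products of overlapping windows of inputs, so they are dependent, and their fourth moments grow exponentially with the window length $\tau$.

Building on [2], Sattar, Jedra, Strässer, Allgöwer, Fazel and Dean [1, Theorem 5.3] prove that least squares estimates the matrix $G$ of Markov-like parameters with error

$$
\|\widehat G-G\|\le C_{\rm sys}\big(1+\sqrt d\,\rho^{\tau-1}\big)\sqrt{\frac{d+d_y+\log(\tau/\delta)}{T}}
\quad\text{once}\quad
T\gtrsim\tau^23^\tau\big(d\log d+\log(\tau/\delta)\big). \tag{1.1}
$$

Here $\rho$ is the stability rate and $\delta$ is the failure probability. They leave open whether the factor $\tau$ that comes from blocking can be avoided [1, §4.3].

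We show that the whole factor $\tau^23^\tau$ can be removed. When $d_u\ge2$, the logarithm multiplying $d$ can be removed as well, and the leading constant is one.

| | Samples required | Truncation factor |
|---|---|---|
| [1, Theorem 5.3] | $O(\tau^23^\tau d\log d)$ | $\sqrt d\,\rho^{\tau-1}$ |
| This paper, $d_u\ge2$ | $(1+o(1))\,d$, sharp | $\rho^{\tau-1}$ |
| This paper, $d_u=1$ | $\Theta(d\log d)$ | $\rho^{\tau-1}$ |

In §2 we strengthen the general persistence of excitation theorem of [1]. In §3 we apply it to bilinear systems and show that the resulting sample sizes are necessary. The proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, $x_+=\max(x,0)$ and $a\wedge b=\min(a,b)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $c_0$ is a large universal constant that may change between statements. Given a filtration, $\mathbb E_j$ is the conditional expectation at step $j$. For $u\in\mathbb R^{d_u}$ we set

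$$
\tilde u=(1,u)\in\mathbb R^n,\qquad n=d_u+1,\qquad u\circ A=A_0+\sum_{k=1}^{d_u}(u)_kA_k .
$$

### 1.2 Setting

The system starts from $x_0=0$, has outputs in $\mathbb R^{d_y}$, and evolves as

$$
x_{t+1}=(u_t\circ A)x_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t. \tag{BDS-PO}
$$

We use the two assumptions of [1].

**Assumption 1.1 (Inputs and noise).** The vectors $u_t,w_t,v_t$, $t\ge0$, are mutually independent. Each $u_t$ is uniform on the sphere of radius $\sqrt{d_u}$. Each $w_t$ and $v_t$ is zero-mean and $\sigma^2$-subgaussian.

**Assumption 1.2 (Uniform stability).** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that every product of $k$ matrices $u\circ A$, with inputs on that sphere, has norm at most $\kappa\rho^k$.

Fix $\tau\ge2$ and form the covariates

$$
\phi_t=\big(u_t,\ u_{t-1},\ \tilde u_{t-1}\otimes u_{t-2},\ \dots,\ \tilde u_{t-1}\otimes\cdots\otimes\tilde u_{t-\tau+2}\otimes u_{t-\tau+1}\big)\in\mathbb R^d, \tag{1.2}
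$$

where $d=n^{\tau-1}+d_u-1$. Let $H_{t,s}=C(u_{t-1}\circ A)\cdots(u_{s+1}\circ A)$, with $H_{t,t-1}=C$. Unrolling the state gives $y_t=G\phi_t+e_t$ for $t\ge\tau$. The blocks of $G$ are $D$ and the products $CA_{i_1}\cdots A_{i_k}B$ with $0\le k\le\tau-2$, and

$$
e_t=v_t+\sum_{s=0}^{t-1}H_{t,s}w_s+\sum_{s=0}^{t-\tau}H_{t,s}Bu_s. \tag{1.3}
$$

We regress over the $T$ times $\mathcal T=\{\tau,\dots,\tau+T-1\}$, so our $T$ is the quantity $T-\tau+1$ of [1]. The empirical covariance and the least-squares estimator are

$$
V=\sum_{t\in\mathcal T}\phi_t\phi_t^\top,\qquad \widehat G=\Big(\sum_{t\in\mathcal T}y_t\phi_t^\top\Big)V^\dagger .
$$

## 2 Persistence of Excitation at the Edge of the Spectrum

In this section $(\phi_t)$ is a general process in $\mathbb R^d$, $\tau\ge1$, and $V$ is the sum of $T$ consecutive matrices $\phi_t\phi_t^\top$.

### 2.1 Assumptions on the Covariates

**Assumption 2.1.** The process $(\phi_t)_{t\in\mathbb Z}$ is stationary, and $(\phi_s)_{s\le t}$ is independent of $(\phi_s)_{s\ge t+\tau}$ for every $t$. Moreover, $\mathbb E\phi_t\phi_t^\top=I$ and $\mathbb E(x^\top\phi_t)^4\le\gamma$ for every unit vector $x$.

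This is the stationary form of [1, Assumption 4.1], with $\tau$ shifted by one and no centering required. We measure dependence by

$$
R=\sum_{|h|<\tau}\|\Gamma_h\|,\qquad \Gamma_h=\mathbb E\big[(\phi_0\phi_0^\top-I)(\phi_h\phi_h^\top-I)\big]. \tag{2.1}
$$

For independent covariates with $\|\phi_t\|^2=d$, we have $R=d-1$.

### 2.2 Lower Bound on the Smallest Eigenvalue

**Theorem 2.1 (Persistence of excitation).** *Suppose Assumption 2.1 holds, and let $\varepsilon,\delta\in(0,1)$. The event*

$$
\lambda_{\min}(V)\ge\big(\sqrt T-\sqrt R\big)_+^2-\varepsilon T
$$

*has probability at least $1-\delta$, provided that*

$$
T\ge c_0\,\varepsilon^{-6}\min\big\{\gamma\tau(\tau\wedge d),\ R+\tau\big\}\log(3d/\delta). \tag{2.2}
$$

The proof is in Appendix A. Taking $\varepsilon=1/4$ shows that $\lambda_{\min}(V)\ge T/4$ once

$$
T\gtrsim R+\gamma\tau(\tau\wedge d)\log(3d/\delta).
$$

Cauchy–Schwarz gives $\|\Gamma_h\|\le\|\Gamma_0\|\le\gamma d$, so $R\le2\tau\gamma d$. For stationary covariates we therefore recover the sample size $\tau\gamma d\log(3d/\delta)$ of [1, Theorem 4.1]. The gain is large when $R$ is close to $d$ and $\gamma\tau^2$ is much smaller than $d$, as it will be in §3.

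Some measure of dependence beyond $\tau$ is needed to remove the factor $\tau$.

**Example 2.1.** Give each time $s$ an independent standard Gaussian vector $\zeta_s\in\mathbb R^d$ and an independent uniform label in $[0,1]$. Let $\phi_t=\zeta_{s(t)}$, where $s(t)$ has the largest label in $\{t-\tau+1,\dots,t\}$. Assumption 2.1 holds with $\gamma=3$.

The index $s(t)$ differs from $s(t-1)$ only if the largest of $\tau+1$ consecutive labels is at an end of their range. Hence $\mathbb E\operatorname{rank}V\le1+2T/(\tau+1)$. For $d\ge4$ and $T\le\tau d/8$, Markov's inequality shows that $V$ is singular with probability at least $1/2$.

### 2.3 Notes

For independent covariates, the fourth-moment bounds of [3, 4, 5] need $T$ of order $\gamma d$. The matrix Chernoff inequality [6] needs $T$ of order $d\log d$ when $\|\phi_t\|^2=d$. In that setting Theorem 2.1 needs $d+\gamma\log d$.

The value $(\sqrt T-\sqrt d)^2$ goes back to Bai and Yin [7]. Chafaï and Tikhomirov [8] reach it for independent vectors with dependent coordinates. Their hypotheses include uniformly integrable squared marginals, which fails for (1.2) as $\tau\to\infty$.

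The closest non-asymptotic results we know are Tropp's comparison theorems [9, 10]. There too, the logarithm multiplies only a weak variance, a feature related to the intrinsic freeness bounds of [11]. They reduce the problem to a Gaussian matrix, and for Wishart matrices they give $T-2\sqrt{Td}$, which is negative for $T<4d$.

Our proof belongs to the barrier method of Batson, Spielman and Srivastava [12], adapted to random samples in [3]. Those arguments move a scalar barrier and control the trace of a resolvent. We move a matrix barrier, and we control the image of the resolvent under the map $M\mapsto\mathbb E[YMY]$, where $Y$ is one summand. Step 4 of the proof is a matrix form of [4, Lemma 4.2]. The selection rule in Example 2.1 is the one used in winnowing [13].

## 3 Identification of Partially Observed Bilinear Systems

We return to the covariates (1.2). Two constants appear in the results:

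$$
g=\frac{3(d_u+3)}{d_u+5},\qquad
\varsigma^2=\sigma^2+\frac{\kappa^2\|C\|^2}{(1-\rho)^2}\Big(\sigma^2+\|B\|^2\rho^{2(\tau-1)}\Big).
$$

### 3.1 Learning the Markov-like Parameters

**Theorem 3.1 (Main result).** *Suppose Assumptions 1.1 and 1.2 hold. Let $\xi\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\lambda_{\min}(V)\ge\frac12(\sqrt T-\sqrt d)^2$ and*

$$
\|\widehat G-G\|\le c_0\,\varsigma\,\frac{\sqrt{d\log(2/\xi)+d_y+\log(1/\delta)}}{\sqrt T-\sqrt d},
$$

*provided that*

$$
T\ge(1+\xi)d\qquad\text{and}\qquad T\ge c_0\min\big\{\xi^{-12}\tau^2g^\tau,\ d\big\}\log(d/\delta). \tag{3.1}
$$

The proof is in Appendix C.1. With $\xi=1$, the error is at most a constant times $\varsigma\sqrt{(d+d_y+\log(1/\delta))/T}$. This is (1.1) without the factor $\sqrt d$ in front of $\rho^{\tau-1}$.

Suppose $d_u\ge2$. Then $g\le n^{0.7}$: for $n=3$ and $n=4$ the values of $g$ are $15/7$ and $9/4$, and for $n\ge5$ we have $g<3<5^{0.7}$. Consequently

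$$
g^\tau\le3d^{0.7},\qquad \tau\le1+\log d. \tag{3.2}
$$

The second condition in (3.1) is thus of lower order than the first. For instance, when $d$ exceeds a universal constant, $T\ge d+d^{0.98}$ satisfies (3.1) with $\xi=d^{-1/50}$ and $\delta=1/d$.

For $d_u=1$ we have $g=n=2$, and (3.1) asks for order $d\log(d/\delta)$ samples.

### 3.2 Sharpness

If $T<d$, then $V$ is singular, so the leading constant for $d_u\ge2$ cannot be lowered. Above this threshold we can identify the limits exactly.

**Theorem 3.2 (Exact asymptotics).** *Let the inputs be as in Assumption 1.1. Consider any sequence of triples $(d_u,\tau,T)$ with $d_u\ge2$, $d\to\infty$ and $d/T\to\nu_0\in(0,1)$. In probability, the eigenvalue distribution of $V/T$ converges weakly to the Marchenko–Pastur law of ratio $\nu_0$, and*

$$
\frac{\lambda_{\min}(V)}{T}\to(1-\sqrt{\nu_0})^2,\qquad \operatorname{tr}V^{-1}\to\frac{\nu_0}{1-\nu_0}.
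$$

A scalar input behaves differently.

**Proposition 3.1 (Scalar inputs need a logarithm).** *Let the inputs be as in Assumption 1.1 with $d_u=1$. If $T\le\frac1{20}d\log_2d$, then $V$ is singular with probability at least $1-8\tau^2/\sqrt d$.*

These are proved in Appendices C.2 and C.3.

**Remark 3.1 (Singularity obstructs every estimator).** Consider the system without process noise whose state has $\tau-1$ blocks, updated by

$$
x^{(1)}_{t+1}=u_t,\qquad x^{(i+1)}_{t+1}=\rho\,n^{-1/2}\,\tilde u_t\otimes x^{(i)}_t .
$$

It satisfies Assumption 1.2 with $\kappa=1$. Its state consists of fixed nonzero multiples of the blocks of $\phi_t$ after the first. By choosing $C$ and $D$, we can therefore obtain $y_t=G\phi_t+v_t$ for any matrix $G$.

If $V\theta=0$, then all matrices $G+a\theta^\top$ produce the same pairs $(\phi_t,y_t)_{t\in\mathcal T}$. No method can recover $G$ from these pairs without further information about the system.

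When $V$ is invertible and $v_t\sim\mathcal N(0,\sigma^2I)$, the mean squared Frobenius error of $\widehat G$ given the inputs is $\sigma^2d_y\operatorname{tr}V^{-1}$. Under the conditions of Theorem 3.2, this equals $(1+o(1))\,\sigma^2d_y\,d/(T-d)$ in probability.

### 3.3 Notes

The closest earlier results are [1, Theorem 5.3] and [2, Theorem 1]. Applying the matrix Chernoff inequality to each residue class modulo $\tau$ would already lower their sample size to order $\tau d\log(\tau d/\delta)$. Theorem 3.1 improves on this by a factor $\tau$ for $d_u=1$, and by a factor $\tau\log d$ for $d_u\ge2$.

For independent tensor samples, extreme eigenvalues with a fixed number of factors are studied in [14, 15], and the bulk of the spectrum with many factors in [16]. Theorem 3.2 allows a fixed factor dimension, a growing number of factors, and overlapping samples. One step of its proof adapts Mourtada's leverage argument [17]. Proposition 3.1 is a coupon-collector bound for overlapping words; see Móri [18] for such waiting times.

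Reading the truncation error as a martingale in reversed time is an idea of [2]. We keep its variance in terms of $V$ and then apply the method of mixtures [19, 20]. This removes the factor $\sqrt d$.

Other estimators use a parametrization of the hidden state. For example, [21] treats prediction-error minimization with bounded noise and obtains error $T^{-1/4}$ up to logarithms. Our lower bounds do not apply to methods that exploit a small state dimension.

## 4 Conclusion

For the covariates (1.2), dependence and heavy tails cost nothing to first order once there are two inputs. With a single input they cost a factor of order $\log d$. The dimension $d$ itself is still exponential in $\tau$, and our error bound still assumes uniform stability. We have not optimized the exponents of $\varepsilon$ and $\xi$, and the width of the transition around $T=d$ remains open.

## Appendix A. Proofs of the Excitation Results

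### A.1 A Matrix Barrier for Independent Blocks

**Proposition A.1.** *Let $Y_1,\dots,Y_N$ be i.i.d. positive semidefinite $d\times d$ matrices of rank at most $r$, with*

$$
\mathbb EY_1=I/N,\qquad N\,\mathbb EY_1^2\preceq\nu I,\qquad N\,\mathbb E(x^\top Y_1x)^2\le\alpha\quad\text{for all unit }x .
$$

*Let $\eta\in(0,1/8]$, $\mu\ge\eta$, $\delta\in(0,1)$ and $\ell=\log(3d/\delta)$. Suppose $\alpha r\ell\le\eta^4/2$. With probability at least $1-\delta$, there is a matrix $P\succ0$ such that*

$$
\sum_{j=1}^NY_j\succeq P^{-1}+\Big(\frac{\mu}{\mu+\nu}-\mu-7\eta\Big)I,\qquad \operatorname{tr}P\le\frac d\mu+\frac{r\ell}{\eta^3}.
$$

*Proof.* For deterministic symmetric $M$, define $\Phi(M)=N\,\mathbb E[Y_1MY_1]$. This map is linear and order preserving, and $\Phi(I)\preceq\nu I$.

Since $(x^\top Y_1z)^2\le(x^\top Y_1x)(z^\top Y_1z)$, Cauchy–Schwarz gives $\Phi(zz^\top)\preceq\alpha I$ for unit $z$. Hence

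$$
\Phi(M)\preceq\alpha\operatorname{tr}(M)\,I\qquad\text{for }M\succeq0. \tag{A.1}
$$

Jensen's inequality gives $\alpha\ge1/N$, so $N\ge2\ell/\eta^4\ge2/\eta^4$.

**Step 1) Construction.** We define $P_j\succ0$, adapted to the filtration generated by the $Y_j$, starting from $P_0=I/\mu$. Call step $j$ *active* if $\|P_{j-1}\|\le\eta N/2$. At an inactive step, put $\Delta_j=0$ and $P_j=P_{j-1}$. At an active step, write $P=P_{j-1}$ and $Y=Y_j$, and set

$$
F_j=Y^{1/2}\big(I+Y^{1/2}(P+\eta^2P^2)Y^{1/2}\big)^{-1}Y^{1/2},\qquad W_j=\mathbb E_{j-1}F_j,
$$

$$
\Delta_j=PF_jP,\qquad S_j=P-\Delta_j,\qquad P_j=\Big(S_j^{-1}-W_j+\frac{5\eta}NI\Big)^{-1}.
$$

We check that this is well defined. From $0\preceq F_j\preceq Y$ we get $0\preceq W_j\preceq I/N$. Deleting the term $\eta^2P^2$ from the definition of $F_j$ can only increase $F_j$, so the Woodbury identity yields

$$
(P^{-1}+Y)^{-1}\preceq S_j\preceq P .
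$$

Thus $S_j\succ0$ and $P_j^{-1}\succeq(2/\eta-1)I/N\succeq I/(\eta N)$. We conclude that

$$
0\prec P_j\preceq\eta NI,\qquad P_j^{-1}\preceq P_{j-1}^{-1}+Y_j-W_j+\frac{5\eta}NI. \tag{A.2}
$$

Deleting the term $P$ instead gives $\Delta_j\preceq J(I+\eta^2J^\top J)^{-1}J^\top$ with $J=PY^{1/2}$. Therefore

$$
0\preceq\Delta_j\preceq\eta^{-2}I,\qquad\operatorname{tr}\Delta_j\le r\eta^{-2}. \tag{A.3}
$$

**Step 2) Drift.** Fix an active step and drop the index $j$ from $W,S,\Delta$. Let $U=W-5\eta I/N$ and $U'=W-4\eta I/N$. Both have norm at most $1/N$. Using the resolvent identity twice, and then (A.2),

$$
P_j=S+S(U+UP_jU)S\preceq S+SU'S .
$$

Substitute $S=P-\Delta$. For every $x$,

$$
2|x^\top PU'\Delta x|\le\frac\eta N\|Px\|^2+\frac1{\eta N}\|\Delta x\|^2 .
$$

Also $\Delta U'\Delta\preceq\Delta^2/N$. Since $\Delta^2\preceq\eta^{-2}\Delta$ and $N\ge2/\eta^4$, we obtain

$$
SU'S\preceq PU'P+\frac\eta NP^2+\frac2{\eta N}\Delta^2\preceq PWP-\frac{3\eta}NP^2+\eta\Delta .
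$$

Now $PWP=\mathbb E_{j-1}\Delta_j\preceq P^2/N$, so $PWP\preceq(1-\eta)^2\,\mathbb E_{j-1}\Delta_j+2\eta P^2/N$. It follows that

$$
P_j\preceq P_{j-1}+(1-\eta)\big((1-\eta)\mathbb E_{j-1}\Delta_j-\Delta_j\big)-\frac\eta NP_{j-1}^2 .
$$

Put $M_k=\sum_{j\le k}\big((1-\eta)\mathbb E_{j-1}\Delta_j-\Delta_j\big)$. If steps $1,\dots,k$ are active, then

$$
P_k+\frac\eta N\sum_{j\le k}P_{j-1}^2\preceq\frac1\mu I+(1-\eta)M_k. \tag{A.4}
$$

**Step 3) Concentration.** Let $\mathcal L$ be an order-preserving linear map into symmetric matrices of size at most $d$, and suppose $\|\mathcal L(\Delta_j)\|\le\beta$ for all $j$. Apply Lemma D.1 to $Z_j=\mathcal L(\Delta_j)$ with $\theta=2\eta/\beta$, using $Z_j^2\preceq\beta Z_j$. With probability at least $1-\delta/3$,

$$
\mathcal L(M_k)\preceq\frac{\beta\ell}{2\eta}I\qquad\text{for all }k .
$$

Take $\mathcal L$ to be the identity, the trace, and $\Phi$. By (A.1) and (A.3), valid values of $\beta$ are $\eta^{-2}$, $r\eta^{-2}$ and $\alpha r\eta^{-2}$. So with probability at least $1-\delta$, for all $k$,

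$$
M_k\preceq\frac{\ell}{2\eta^3}I,\qquad\operatorname{tr}M_k\le\frac{r\ell}{2\eta^3},\qquad\Phi(M_k)\preceq\eta I .
$$

We work on this event from now on. If steps $1,\dots,k$ are active (including the case $k=0$), then (A.4) gives

$$
\|P_k\|\le\frac1\eta+\frac{\ell}{2\eta^3}\le\frac\ell{\eta^3}\le\frac{\eta N}2 .
$$

By induction, every step is active. The trace of (A.4) gives the claimed bound on $\operatorname{tr}P_N$. Applying $\Phi$ to (A.4), with $m=\nu/\mu+\eta$, gives

$$
\Phi(P_k)\preceq mI\quad(0\le k\le N),\qquad\frac1N\sum_{j=1}^N\Phi(P_{j-1}^2)\preceq\frac m\eta I. \tag{A.5}
$$

**Step 4) Total advance of the barrier.** For $x\ge0$ and any real $c$,

$$
\frac1{1+x}-2c+c^2(1+x)=\frac{(1-c(1+x))^2}{1+x}\ge0 .
$$

Apply this to the inverse in the definition of $F_j$, and take the conditional expectation:

$$
W_j\succeq\frac1N\Big((2c-c^2)I-c^2\,\Phi\big(P_{j-1}+\eta^2P_{j-1}^2\big)\Big).
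$$

Sum over $j$, use (A.5), and choose $c=1/(1+(1+\eta)m)$. This gives $\sum_jW_j\succeq cI$, where

$$
c\ge\frac1{1+m}-\eta\ge\frac\mu{\mu+\nu}-2\eta .
$$

Finally, summing the second inequality in (A.2) gives

$$
P_N^{-1}\preceq\mu I+\sum_jY_j-\sum_jW_j+5\eta I .
$$

The proposition follows with $P=P_N$. ∎

### A.2 Proof of Theorem 2.1

Index the samples by $1,\dots,T$. Put $\eta=\varepsilon/14$ and $\ell=\log(3d/\delta)$.

**Step 1) Blocking.** Let $b=\lceil\tau/\eta\rceil\le2\tau/\eta$. Both terms of the minimum in (2.2) are at least $\tau$, so $b\le\eta^2T$. Choose $N=\lfloor T/(b+\tau)\rfloor$ intervals $I_j$ of length $b$, separated by gaps of length $\tau$. Their total length $T'=Nb$ satisfies

$$
T'\ge\frac{Tb}{b+\tau}-b\ge(1-2\eta)T .
$$

Define $Y_j=\frac1{T'}\sum_{t\in I_j}\phi_t\phi_t^\top$. These matrices are i.i.d. with mean $I/N$, and $V\succeq T'\sum_jY_j$. Expanding the square gives

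$$
\mathbb E\Big(\sum_{t\in I_1}\phi_t\phi_t^\top\Big)^2=b^2I+\sum_{|h|<\tau}(b-|h|)\Gamma_h\preceq b(b+R)I .
$$

Minkowski's inequality gives $\mathbb E\big(\sum_{t\in I_1}(x^\top\phi_t)^2\big)^2\le b^2\gamma$ for unit $x$. So the $Y_j$ satisfy the moment and rank hypotheses of Proposition A.1 with

$$
\nu=\frac{R+b}{T'},\qquad\alpha=\frac{b\gamma}{T'},\qquad r=b\wedge d. \tag{A.6}
$$

**Step 2) The minimum in (2.2) is the first term.** For large $c_0$,

$$
\alpha r\ell\le\frac{8\gamma\tau(\tau\wedge d)\ell}{\eta^2T}\le\frac{\eta^4}2 .
$$

If $\nu<1$, apply Proposition A.1 with $\mu=\sqrt\nu-\nu+\eta$. Then $\mu/(\mu+\nu)\ge1-\sqrt\nu$, and so $\sum_jY_j\succeq((1-\sqrt\nu)^2-8\eta)I$. Hence

$$
\lambda_{\min}(V)\ge\big(\sqrt{T'}-\sqrt{R+b}\big)_+^2-8\eta T ,
$$

and this inequality is trivial if $\nu\ge1$. We have $\sqrt{T'}-\sqrt{R+b}\ge\sqrt T-\sqrt R-3\eta\sqrt T$. The inequality $(x-e)_+^2\ge x_+^2-2x_+e$ now gives $\lambda_{\min}(V)\ge(\sqrt T-\sqrt R)_+^2-14\eta T$.

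**Step 3) The minimum in (2.2) is the second term.** For large $c_0$, we have $\nu\ell\le4(R+\tau)\ell/(\eta T)\le2\eta^2$. Apply Lemma D.1 with $Z_j=Y_j$ and $\theta=\ell/\eta$. With probability at least $1-\delta$,

$$
\sum_jY_j\succeq\Big(1-\frac{\nu\ell}{2\eta}-\eta\Big)I\succeq(1-2\eta)I .
$$

Then $\lambda_{\min}(V)\ge(1-2\eta)^2T\ge(1-\varepsilon)T$, which implies the claim. ∎

### A.3 Moments of the Bilinear Covariates

Extend the inputs to an i.i.d. sequence indexed by $\mathbb Z$.

**Lemma A.1.** *The covariates (1.2) satisfy $\|\phi_t\|^2=d$ and Assumption 2.1 with $\gamma=g^\tau$. Moreover,*

$$
d-1\le R\le\min\big\{10d,\ d+8\tau\sqrt{\gamma d}\big\}.
$$

*Proof.* Stationarity and the required independence are immediate. The coordinates of $\phi_t$ are distinct coordinates of the isotropic vector

$$
\psi_t=\tilde u_t\otimes\cdots\otimes\tilde u_{t-\tau+1},
$$

so $\phi_t$ is isotropic. More precisely, they are the coordinates of $u_t$ together with the nonconstant coordinates of $\tilde u_{t-1}\otimes\cdots\otimes\tilde u_{t-\tau+1}$. Hence

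$$
\phi_s^\top\phi_t=u_s^\top u_t+\prod_{i=1}^{\tau-1}\tilde u_{s-i}^\top\tilde u_{t-i}-1. \tag{A.7}
$$

Taking $s=t$ gives $\|\phi_t\|^2=d$, and so $\Gamma_0=(d-1)I$.

**Step 1) Fourth moments.** Let $(a,z)\in\mathbb R\times\mathbb R^{d_u}$ be a unit vector. Put $p=\|z\|^2$ and $k=\mathbb E(u_t)_1^4=3d_u/(d_u+2)$. Then

$$
\mathbb E(a+z^\top u_t)^4=1+4p-(5-k)p^2\le1+\frac4{5-k}=g .
$$

Such constants multiply under tensor products, by the usual argument. If $X_1,X_2$ are independent with fourth-moment constants $\gamma_1,\gamma_2$, then conditioning and Minkowski's inequality give

$$
\mathbb E(X_1^\top\Theta X_2)^4\le\gamma_1\mathbb E\|\Theta X_2\|^4\le\gamma_1\gamma_2\|\Theta\|_F^4 .
$$

Thus $\psi_t$, and therefore $\phi_t$, has constant $g^\tau$.

For $1\le h<\tau$, write $\Gamma_h=K_h-I$ with $K_h=\mathbb E[\phi_0\phi_0^\top\phi_h\phi_h^\top]$. Note that $\Gamma_{-h}=\Gamma_h^\top$. We bound $K_h$ in two ways.

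**Step 2) Near orthogonality.** Take $s=0$ and $t=h$ in (A.7). In the square of the product, integrate out $u_{h-1},u_{h-2},\dots$ in this order. Each of these inputs occurs in only one of the remaining factors, and each integration contributes $n$. So the product has second moment $n^{\tau-1}$.

The three terms in (A.7) therefore have $L^2$ norms $\sqrt{d_u}$, $n^{(\tau-1)/2}$ and $1$, each at most $\sqrt d$. For unit $x,z$, Hölder's inequality gives

$$
|x^\top K_hz|\le\|\phi_0^\top\phi_h\|_{L^2}\,\|x^\top\phi_0\|_{L^4}\,\|z^\top\phi_h\|_{L^4}\le3\sqrt{\gamma d}.
$$

Hence $R\le d+2\tau(3\sqrt{\gamma d}+1)\le d+8\tau\sqrt{\gamma d}$.

**Step 3) Geometric decay.** Let $\Sigma_h=\mathbb E[\phi_h\phi_h^\top\mid u_s,\ s\le0]$. It is a principal submatrix of $I_{n^h}\otimes\chi\chi^\top$, where $\chi=\tilde u_0\otimes\cdots\otimes\tilde u_{h-\tau+1}$. Therefore $\|\Sigma_h\|\le n^{\tau-h}\le dn^{1-h}$, while $\mathbb E\Sigma_h=I$. For unit $x,z$,

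$$
|x^\top K_hz|=\big|\mathbb E\,(x^\top\phi_0)(\phi_0^\top\Sigma_hz)\big|\le\big(d\;\mathbb E\,z^\top\Sigma_h^2z\big)^{1/2}\le d\,n^{(1-h)/2}.
$$

Since $n\ge2$, these bounds sum to at most $3.5d$. Using $\tau\le d$, we get $R\le d+2(3.5d+\tau)\le10d$. ∎

## Appendix B. Proof of the Self-Normalized Bound

We treat the noise and the truncation error together.

**Proposition B.1.** *Suppose Assumptions 1.1 and 1.2 hold, and fix $\Lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $\lambda_{\min}(V)<\Lambda$ or*

$$
\|\widehat G-G\|^2\le\frac{8\varsigma^2}{\Lambda}\Big(d\log(1+T/\Lambda)+2\log(5^{d_y}/\delta)\Big).
$$

*Proof.* Let $E=\sum_{t\in\mathcal T}\phi_te_t^\top$.

**Step 1) An exponential inequality.** Fix $\theta\in\mathbb R^d$ and a unit vector $a\in\mathbb R^{d_y}$. Put $p_t=\theta^\top\phi_t$ for $t\in\mathcal T$, and $p_t=0$ otherwise, so that $\sum_tp_t^2=\theta^\top V\theta$. By (1.3),

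$$
\theta^\top Ea=\sum_tp_t\,a^\top v_t+\sum_sf_s^\top w_s+\sum_s\bar f_s^\top u_s,
$$

where

$$
f_s=\sum_{t>s}p_tH_{t,s}^\top a,\qquad\bar f_s=B^\top\sum_{t\ge s+\tau}p_tH_{t,s}^\top a .
$$

Since $\|H_{t,s}\|\le\kappa\|C\|\rho^{t-s-1}$, Young's convolution inequality gives

$$
\sum_s\|f_s\|^2\le\frac{\kappa^2\|C\|^2}{(1-\rho)^2}\,\theta^\top V\theta,\qquad
\sum_s\|\bar f_s\|^2\le\frac{\kappa^2\|C\|^2\|B\|^2\rho^{2(\tau-1)}}{(1-\rho)^2}\,\theta^\top V\theta .
$$

Condition on the inputs and integrate out the subgaussian noise. By the definition of $\varsigma$,

$$
\mathbb E\exp\Big(\theta^\top Ea-\frac{\varsigma^2}2\theta^\top V\theta\Big)\le\mathbb E\exp\sum_s\Big(\bar f_s^\top u_s-\frac12\|\bar f_s\|^2\Big).
$$

The vector $\bar f_s$ depends only on inputs after time $s$. Each $u_s$ is $1$-subgaussian, because its marginals are symmetric and their even moments are at most the Gaussian ones. Integrating out $u_0,u_1,\dots$ in this order shows that the right side is at most $1$.

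**Step 2) Mixing over $\theta$.** Average the last inequality over $\theta\sim\mathcal N(0,(\varsigma^2\Lambda)^{-1}I)$:

$$
\mathbb E\Big[\det(I+V/\Lambda)^{-1/2}\exp\Big(\frac{\|(V+\Lambda I)^{-1/2}Ea\|^2}{2\varsigma^2}\Big)\Big]\le1 .
$$

Because $\operatorname{tr}V=Td$, the determinant is at most $(1+T/\Lambda)^d$. Apply Markov's inequality to each $a$ in a $1/2$-net of the unit sphere with at most $5^{d_y}$ points. With probability at least $1-\delta$,

$$
\|(V+\Lambda I)^{-1/2}E\|^2\le4\varsigma^2\big(d\log(1+T/\Lambda)+2\log(5^{d_y}/\delta)\big).
$$

If $V\succeq\Lambda I$, then $(\widehat G-G)^\top=V^{-1}E$ and $\|V^{-1}(V+\Lambda I)^{1/2}\|^2\le2/\Lambda$. The claim follows. ∎

## Appendix C. Proofs of the Results in Section 3

### C.1 Proof of Theorem 3.1

Let $\gamma=g^\tau$ and $\Lambda=\frac12(\sqrt T-\sqrt d)^2$. From $T\ge(1+\xi)d$ and $1-(1+\xi)^{-1/2}\ge\xi/4$, we get $\Lambda\ge\xi^2T/32$. We first show that $\lambda_{\min}(V)\ge\Lambda$ with probability at least $1-\delta/2$.

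Suppose the minimum in (3.1) is the first term. Apply Theorem 2.1 with $\varepsilon=\xi^2/64$. Lemma A.1 gives $\sqrt R\le\sqrt d+4\tau\sqrt\gamma$, and (3.1) implies $8\tau\sqrt{\gamma T}\le\varepsilon T$. Hence

$$
\lambda_{\min}(V)\ge(\sqrt T-\sqrt d)^2-8\tau\sqrt{\gamma T}-\varepsilon T\ge2\Lambda-\frac{\xi^2T}{32}\ge\Lambda .
$$

Suppose instead that the minimum is $d$. Then $R+\tau\le11d$, so Theorem 2.1 applies with $\varepsilon=1/8$. For large $c_0$,

$$
\lambda_{\min}(V)\ge\big(\sqrt T-\sqrt{10d}\big)^2-T/8\ge T/2\ge\Lambda .
$$

Now apply Proposition B.1 with failure probability $\delta/2$, and use $\log(1+T/\Lambda)\le\log(1+32/\xi^2)\le6\log(2/\xi)$. ∎

### C.2 Proof of Theorem 3.2

We use these standard facts [23]. The Marchenko–Pastur law $\pi$ of ratio $\nu_0<1$ has support $[(1-\sqrt{\nu_0})^2,(1+\sqrt{\nu_0})^2]$. For $s\ge0$, the continuous function $m(s)=\int(x+s)^{-1}\,d\pi(x)$ is the unique positive solution of

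$$
m\Big(s+\frac1{1+\nu_0m}\Big)=1. \tag{C.1}
$$

Fix $s>0$ and put $m_d=\frac1d\operatorname{tr}(V/T+sI)^{-1}\in(0,1/s]$. Lemma A.1 and (3.2) give $R/d\to1$ and $\gamma\tau^2\log d=o(d)$.

**Step 1) Upper bound on $m_d$.** Fix $s'\in(0,s)$ and let $\mu=1/m(s')$. By (C.1), $\mu/(\mu+\nu_0)-\mu=-s'$. So for every sufficiently small $\eta$, with $\nu=\nu_0/(1-3\eta)$,

$$
\frac\mu{\mu+\nu}-\mu-7\eta\ge-s .
$$

Form the blocks of Appendix A.2 with this $\eta$, and take $\delta=1/d$. By (A.6), Proposition A.1 applies with this $\nu$ for large $d$, and $r\ell=o(d)$. With probability at least $1-1/d$,

$$
\frac VT+sI\succeq\frac{T'}T\Big(\sum_jY_j+sI\Big)\succeq(1-2\eta)P^{-1}.
$$

Thus $m_d\le(m(s')+o(1))/(1-2\eta)$. As $\eta$ and $s-s'$ can be arbitrarily small, $\mathbb P(m_d>m(s)+\varepsilon)\to0$ for every $\varepsilon>0$.

**Step 2) Lower bound on $\mathbb Em_d$.** Let $V^{(t)}$ be the part of $V$ coming from times at distance at least $\tau$ from $t$. It is independent of $\phi_t$. Put

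$$
q_t=\phi_t^\top(V^{(t)}+sTI)^{-1}\phi_t,\qquad f(q)=\frac q{1+q}.
$$

Since $V\succeq V^{(t)}+\phi_t\phi_t^\top$, the Sherman–Morrison formula gives

$$
d(1-sm_d)=\sum_{t\in\mathcal T}\phi_t^\top(V+sTI)^{-1}\phi_t\le\sum_{t\in\mathcal T}f(q_t).
$$

The matrix $V-V^{(t)}$ has rank less than $2\tau$, so

$$
\mathbb Eq_t=\mathbb E\operatorname{tr}(V^{(t)}+sTI)^{-1}\le\frac dT\,\mathbb Em_d+\frac{2\tau}{sT}.
$$

The function $f$ is concave and increasing. By Jensen's inequality, every limit point $\bar m$ of $\mathbb Em_d$ therefore satisfies $1-s\bar m\le\bar m/(1+\nu_0\bar m)$. The left side of (C.1) is increasing in $m$, so $\bar m\ge m(s)$.

**Step 3) Conclusion.** Since $m_d$ is bounded, Steps 1 and 2 show that $m_d\to m(s)$ in probability. This holds for every $s>0$. By the continuity theorem for Stieltjes transforms, the eigenvalue distribution of $V/T$ converges weakly to $\pi$ in probability.

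The law $\pi$ charges every neighborhood of its lower edge, so $\lambda_{\min}(V)/T\le(1-\sqrt{\nu_0})^2+o(1)$ in probability. Theorem 2.1 with $R/d\to1$ gives the reverse inequality.

With probability tending to one, the spectrum of $V/T$ thus stays away from zero. We may then integrate $1/x$, which gives $\operatorname{tr}V^{-1}\to\nu_0m(0)=\nu_0/(1-\nu_0)$. ∎

### C.3 Proof of Proposition 3.1

Put $L=\tau-1$, so that $d=2^L$. We may assume $L\ge11$, since the stated probability is negative otherwise. Then $\sqrt d\ge4L$.

Call $(u_{t-1},\dots,u_{t-L})\in\{\pm1\}^L$ the word at time $t$. Apart from $u_t$, the coordinates of $\phi_t$ are all the nonconstant multilinear monomials in this word. Suppose two words never occur during $\mathcal T$. The difference of their indicators has mean zero on the cube, so it is a nonzero combination of these monomials. It vanishes on every sample, and hence $V$ is singular.

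Divide time into rounds of length $d/8$. Let $\mathcal M$ be the set of words not seen before a given round, and suppose $|\mathcal M|\ge\sqrt d$. Apart from the first $L$, the words of that round are uniform and independent of the earlier words. Two of them are independent when they are at least $L$ steps apart.

Conditionally on the earlier words, the number of them that lie in $\mathcal M$ has mean at most $|\mathcal M|/8$ and variance at most $L|\mathcal M|/4$. By Chebyshev's inequality, this number exceeds $|\mathcal M|/4$ with probability at most $16L/\sqrt d$. Otherwise, the round removes at most $L+|\mathcal M|/4\le|\mathcal M|/2$ words from $\mathcal M$.

So after $\lfloor L/2\rfloor$ rounds, at least $\sqrt d\ge2$ words remain unseen, with probability at least $1-8L^2/\sqrt d$. These rounds cover $\lfloor L/2\rfloor d/8\ge dL/20\ge T$ times. ∎

## Appendix D. Supporting Lemma

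The following one-sided inequality is a standard use of Tropp's matrix supermartingale [22].

**Lemma D.1.** *Let $(Z_j)$ be adapted, square-integrable, positive semidefinite $k\times k$ matrices. Let $\theta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $j$,*

$$
Q_j:=\sum_{i\le j}\Big(\mathbb E_{i-1}Z_i-Z_i-\frac\theta2\,\mathbb E_{i-1}Z_i^2\Big)\preceq\frac{\log(k/\delta)}\theta I .
$$

*Proof.* We use a consequence of Lieb's concavity theorem [6, Corollary 3.3]: for a fixed symmetric matrix $H$ and a random symmetric matrix $X$,

$$
\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}.
$$

We have $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $1+x\le e^x$ for all $x$. Since the logarithm is operator monotone,

$$
\log\mathbb E_{i-1}e^{-\theta Z_i}\preceq-\theta\,\mathbb E_{i-1}Z_i+\frac{\theta^2}2\,\mathbb E_{i-1}Z_i^2 .
$$

Hence $\operatorname{tr}e^{\theta Q_j}$ is a nonnegative supermartingale with initial value $k$. By Ville's inequality, it stays below $k/\delta$ with probability at least $1-\delta$. The claim follows from $e^{\theta\lambda_{\max}(Q_j)}\le\operatorname{tr}e^{\theta Q_j}$. ∎
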